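\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Dc}{\mathbb{D}_c}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}
\title{\LARGE\bf Stable Partitions for Device-to-device Content Distribution:\\ Exact Conditions for Internally Symmetric Clusters\\ and Complexity in Reciprocal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cell in which users obtain files from a base station (BS), either directly or through other users who multicast them over device-to-device (D2D) links. Aditya, Shrivastava and Kasbekar modelled this as a coalitional game. They gave sufficient conditions for a partition into clusters to be $\Dc$-stable when link parameters depend only on the clusters and energy budgets do not bind. For non-binding budgets, we give conditions that are \emph{necessary and sufficient} for any given set of requests. They require symmetry only of the D2D links inside each cluster, and can be checked in polynomial time. For clusters with no symmetry, our necessary conditions and our sufficient conditions differ by one explicit term, the spread of the link energies in a cluster. Next, we consider reciprocal networks, in which channel gains are symmetric, reception power does not depend on the receiver, and energy per bit does not increase with the rate. In every such network we compute, in polynomial time, a partition that is $\Dc$-stable whenever any partition is. Deciding whether a $\Dc$-stable partition exists is nevertheless coNP-complete, even with one file, identical BS links and four nearly equal D2D rates. Hence no efficiently checkable condition is exact for general clusters unless P${}={}$NP. Finally, when both the D2D and the BS links are symmetric within each cluster, our conditions remain sufficient under all budgets that let each user download its own file.
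\end{abstract}

\section{Introduction}
Much of the traffic in a cellular network consists of popular files that several nearby users want at the same time. With \emph{device-to-device (D2D) communication}, one user can download such a file from the base station (BS) and multicast it to the others. This avoids repeated downloads. However, a multicast runs at the rate of its weakest receiver, so one distant user can raise the energy consumption of a whole group. It is therefore natural to ask which groups of users have an incentive to cooperate.

Aditya, Shrivastava and Kasbekar~\cite{ASK} studied this question using \emph{$\Dc$-stable partitions}~\cite{AR}. Such a partition is the best way to organise every subset of the users; in particular, it minimises the total energy. The main theorem of~\cite{ASK} states that a partition into clusters is $\Dc$-stable if three inequalities hold. It assumes that all link parameters depend only on the clusters and that energy budgets do not bind. The inequalities compare the best and worst links of the entire cell, and a stable partition can violate them by an arbitrarily large factor (Example~\ref{ex:gap}).

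In this paper, we strengthen that theorem to a characterisation and extend it to heterogeneous networks. Budgets are non-binding unless we say otherwise. Our results are in three parts:
\begin{itemize}
\item In the first part, the partition is given. We obtain necessary and sufficient conditions for $\Dc$-stability when the D2D links inside each cluster are symmetric (Theorem~\ref{th:main}). The BS links, the links between clusters and the requests are arbitrary. Without symmetry, our condition on coalitions that span several clusters is still exact, and our condition inside a cluster is exact up to an explicit additive term. In the symmetric setting of~\cite{ASK}, sufficiency extends to all budgets under which each user can act alone (Proposition~\ref{pr:budget}).
\item In the second part, no partition is given. For reciprocal networks, defined by assumptions (A1)--(A3) below, we compute in polynomial time a partition that is $\Dc$-stable if any partition is (Theorem~\ref{th:find}). The corresponding result in~\cite{ASK} needs a \emph{strictly} stable partition, and none exists once two users with equal BS links request different files.
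\item In the third part, we prove that these results cannot be extended in two directions unless P${}={}$NP. An arbitrarily small asymmetry inside a cluster makes stability coNP-complete to decide (Theorem~\ref{th:hard}). Without reciprocity, even the condition on coalitions that span several clusters is coNP-complete (Theorem~\ref{th:nonrec}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:stable}, \ref{sec:find} and~\ref{sec:hard} contain the three parts. Section~\ref{sec:examples} compares our conditions with those of~\cite{ASK} on two examples, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}
Apt and Radzik~\cite{AR} introduced $\Dc$-stability and characterised it by two exponentially large families of inequalities. They showed that merge and split operations reach a strictly $\Dc$-stable partition if there is one, but can miss a partition that is stable with ties. Apt and Witzel~\cite{AW} extended the framework to other preference relations. It has been applied to transmitter cooperation~\cite{Saad1} and to spectrum sensing~\cite{Saad2}; the latter paper notes the difficulty of making the condition on coalitions that span several blocks explicit.

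The closest work is~\cite{ASK}, whose model we use. Besides the theorem described above, it shows that the core can be empty, that a single symmetric cluster with sufficiently cheap D2D links gives a convex game, and that relay assignment is NP-complete when files cannot be split and budgets bind. More recently, Yadav et al.~\cite{Yadav} gave sufficient conditions for $\Dc$-stability when one transmitter multicasts directly to the users, without relays. Both papers give sufficient conditions for $\Dc$-stability, whereas we also prove necessity. Hardness results for core stability are known for other compactly represented games, e.g.,~\cite{CS}.

Our proofs use the following earlier ideas. Choosing a set of vertices in which each vertex has a chosen neighbour is the subject of the 1-neighbour knapsack problem of Borradaile, Heeringa and Wilfong~\cite{BHW}. With unit weights and profits, it is easy on undirected graphs and NP-hard on directed graphs. Lemma~\ref{lm:graph} solves a rooted version on the directed graphs that reciprocal channels produce, and Theorem~\ref{th:nonrec} uses their set cover gadget. Our use of two-way pairs parallels the fact that nearest-neighbour graphs have only cycles of length two~\cite{EPY}. The partition in Theorem~\ref{th:find} is a one-sided analogue of the finest decomposition of a decomposable game; see~\cite{Shapley}.

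\section{Network Model}\label{sec:model}
We use Model A of~\cite{ASK}. The set of users is $\N=\{1,\ldots,N\}$. File $m$ has size $X_m>0$ and is requested by the users in $D_m$, who are called \emph{destination nodes}. Each user requests at most one file, so the sets $D_m$ are disjoint. Any user may relay any file.

All energies below are positive and are measured per bit. User $i$ spends $s_i$ to download from the BS. The rate of the D2D link from $i$ to $j$ is $R_{ij}$. When $i$ multicasts at rate $\rho$, it spends $t_i(\rho)=P_{Tx,i}(\rho)/\rho$, and a receiver $j$ spends $r_{ij}(\rho)=P_{Rx,i,j}(\rho)/\rho$. (In~\cite{ASK} the multicast power is also indexed by the set of receivers; we take it to depend on that set through the rate.) The energy needed for $i$ to download a bit and deliver it to a non-empty set $U\not\ni i$ is
\begin{equation}\label{eq:f}
f_i(U)=s_i+t_i(\rho)+\sum_{j\in U}r_{ij}(\rho),\qquad \rho=\min_{j\in U}R_{ij}.
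\end{equation}
We put $f_i(\emptyset)=s_i$.

A coalition $S\subseteq\N$ divides each file that its members request among relays in $S$, so as to minimise the total energy. User $i$ may spend at most its budget $E_i$ on downloading and transmitting. As in the main theorem of~\cite{ASK}, we assume that the budgets do not bind; the only exception is Proposition~\ref{pr:budget}. The energy is linear in the fractions given to the relays, so one relay per file is optimal. The minimum energy of $S$ is therefore
\begin{equation}\label{eq:C}
C(S)=\sum_m X_m c_m(S),\qquad
c_m(S)=\begin{cases}0,&S\cap D_m=\emptyset,\\[1mm]
\min\limits_{i\in S}f_i\big((S\cap D_m)\setminus\{i\}\big),&\text{otherwise.}\end{cases}
\end{equation}
Users who do not request file $m$ only enlarge the choice of relays. Hence
\begin{equation}\label{eq:helper}
c_m(S)\le c_m(S')\quad\text{if } S'\subseteq S\text{ and }S'\cap D_m=S\cap D_m .
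\end{equation}
The value of $S$ is the sum of its members' valuations of their files, minus a fixed positive multiple of $C(S)$. The valuations cancel whenever two ways of grouping the same users are compared, so we work with $C$.

Let $\bP=\{P_1,\ldots,P_n\}$ be a partition of $\N$, whose blocks we call \emph{clusters}. Cluster $P_k$ is \emph{internally symmetric} if each of $R_{ij}$, $t_i(R_{ij})$ and $r_{ij}(R_{ij})$ takes a single value over all distinct $i,j\in P_k$. The following assumptions are used only where stated.
\begin{itemize}
\item[(A1)] The functions $t_i(\rho)$ and $r_{ij}(\rho)$ are non-increasing in $\rho$.
\item[(A2)] The function $r_{ij}$ depends on the receiver $j$ only through its cluster.
\item[(A3)] There are channel gains $g_{ij}=g_{ji}$ such that, for $i,j,j'$ in the same cluster, $g_{ij}\le g_{ij'}$ implies $R_{ij}\le R_{ij'}$.
\end{itemize}
The network is \emph{reciprocal} if (A1)--(A3) hold for the partition $\{\N\}$, and hence for every partition. An example is a network with arbitrary symmetric gains, arbitrary BS links, a fixed transmit power for each user, a common reception power, and Shannon rates with common bandwidth and noise. In complexity statements, the input consists of the requests and the rational numbers $X_m$, $s_i$, $R_{ij}$, $t_i(R_{ib})$, $r_{ij}(R_{ib})$ and, under (A3), $g_{ij}$.

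\section{Stability of a Given Partition}\label{sec:stable}
\subsection{Mathematical Preliminaries}
\begin{definition}[\cite{AR}]
The partition $\bP$ is \emph{$\Dc$-stable} if, for all disjoint coalitions $S_1,\ldots,S_q$ with union $S$,
\begin{equation}\label{eq:def}
\sum_{k=1}^n C(S\cap P_k)\le\sum_{l=1}^q C(S_l).
\end{equation}
\end{definition}
Taking $S=\N$ shows that a $\Dc$-stable partition has the least total energy among all partitions.

\begin{theorem}[{\cite[Theorem 3.1]{AR}}]\label{th:AR}
$\bP$ is $\Dc$-stable if and only if
\begin{align}
C(A\cup B)&\le C(A)+C(B)&&\text{for all disjoint $A,B$ contained in one cluster},\label{eq:in}\\
\sum_{k=1}^n C(S\cap P_k)&\le C(S)&&\text{for all }S\subseteq\N.\label{eq:out}
\end{align}
\end{theorem}

For comparison, we recall the conditions of~\cite[Theorem 4]{ASK}, where all link parameters depend only on the clusters. Let $s_{\min}$ and $s_{\max}$ be the extreme values of $s_i$. Let $t_{\min}$ and $r_{\min}$ be the least transmission and reception energies of a link between two clusters. Let $\eta_{\max}$ be the largest sum of these two energies for a link inside a cluster. The conditions are
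\begin{equation}\label{eq:old}
ks_{\max}\le s_{\min}+t_{\min}+(k-1)r_{\min}\ \ (2\le k\le n),\qquad
\eta_{\max}\le r_{\min},\qquad \eta_{\max}<s_{\min}.
\end{equation}

\subsection{$\Dc$-Stability in General Networks}
We need two sets of quantities. The first describes multicasts inside a cluster. Let $n_{km}=|D_m\cap P_k|$, and suppose that $n_{km}\ge2$. Consider all $i\in P_k$ and all $b,j\in(D_m\cap P_k)\setminus\{i\}$ with $R_{ij}\ge R_{ib}$, allowing $j=b$. Let $\underline t,\overline t$ be the least and greatest values of $t_i(R_{ib})$, and let $\underline r,\overline r$ be those of $r_{ij}(R_{ib})$. Put
\begin{equation}
\eta_{km}=\underline t+\underline r,\qquad
\delta_{km}=(\overline t-\underline t)+n_{km}(\overline r-\underline r).
\end{equation}
The \emph{spread} $\delta_{km}$ is zero if $P_k$ is internally symmetric.

The second set describes multicasts that may leave a cluster. Fix a user $i$ and a destination node $b\ne i$. Let $m$ be the file requested by $b$, let $\rho=R_{ib}$, and define
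\begin{align}
V_k&=\{j\in(D_m\cap P_k)\setminus\{i\}:R_{ij}\ge\rho\},\nonumber\\
G_k(i,b)&=\max_{\{b\}\cap P_k\subseteq U\subseteq V_k}
\Big\{c_m\big((U\cup\{i\})\cap P_k\big)-\sum_{j\in U}r_{ij}(\rho)\Big\}.\label{eq:G}
\end{align}
We write $\hat G_k(i,b)$ for the same maximum taken over all $U\subseteq V_k$.

The following is our main result.

\begin{theorem}\label{th:main}
Let $\bP$ be any partition of $\N$, with arbitrary links and requests and non-binding budgets. Consider the following conditions:
\begin{enumerate}
\item Whenever $n_{km}\ge2$, we have $\max\{s_i,s_j\}\ge\eta_{km}+\delta_{km}$ for all distinct $i,j\in D_m\cap P_k$, and $s_h\ge\delta_{km}$ for all $h\in P_k\setminus D_m$.
\item For every user $i$ and every destination node $b\ne i$,
\[\sum_{k=1}^n G_k(i,b)\le s_i+t_i(R_{ib}).\]
\end{enumerate}
Then:
\begin{itemize}
\item[(a)] If Conditions 1) and 2) hold, then $\bP$ is $\Dc$-stable.
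\item[(b)] If $\bP$ is $\Dc$-stable, then Condition 2) holds, and so does Condition 1) with every $\delta_{km}$ replaced by $0$.
\item[(c)] If all clusters are internally symmetric, then $\bP$ is $\Dc$-stable if and only if Conditions 1) and 2) hold.
\item[(d)] Both conditions can be checked in polynomial time if all clusters are internally symmetric, or if (A1)--(A3) hold.
\end{itemize}
\end{theorem}

The clusters of~\cite{ASK} are internally symmetric, so part (c) determines exactly when their partition is stable. The conditions have the following meaning:
\begin{itemize}
\item Condition 1) asks that a second download from the BS cost at least as much as a D2D transfer, with a margin for unequal links.
\item Condition 2) concerns a multicast by $i$ whose weakest receiver is $b$. The number $G_k(i,b)$ is the most that a group from $P_k$ can save by using this multicast instead of serving itself. The total saving must not exceed the energy that $i$ spends. There are fewer than $N^2$ such inequalities, whatever the number of files.
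\end{itemize}

We prove the theorem through four lemmas. The first treats~\eqref{eq:in}, the second treats~\eqref{eq:out}, and the other two give the algorithm.

\begin{lemma}\label{lm:in}
Condition 1) implies~\eqref{eq:in}. Conversely, \eqref{eq:in} implies Condition 1) with every $\delta_{km}$ replaced by $0$.
\end{lemma}
\begin{IEEEproof}
Assume Condition 1), and let $A,B\subseteq P_k$ be disjoint. We show that $c_m(A\cup B)\le c_m(A)+c_m(B)$ for each $m$. If $A$ or $B$ does not meet $D_m$, this follows from~\eqref{eq:helper}. Otherwise $n_{km}\ge2$. Let $i$ and $j$ be optimal relays of $A$ and $B$ for file $m$.

\emph{Case 1}: One of the relays, say $j$, is not in $D_m$. Then $j$ has at least one receiver. Let $u\le n_{km}$ be the total number of receivers of the two relays. Using $i$ as the relay of $A\cup B$, we obtain
\[c_m(A\cup B)\le s_i+\overline t+u\overline r,\qquad
c_m(A)+c_m(B)\ge s_i+s_j+\underline t+u\underline r.\]
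The second bound exceeds the first by at least $s_j-\delta_{km}\ge0$.

\emph{Case 2}: Both relays are in $D_m$, say with $s_j\ge s_i$. Let $x=|(A\cup B)\cap D_m|$. Then
\[c_m(A\cup B)\le s_i+\overline t+(x-1)\overline r,\qquad
c_m(A)+c_m(B)\ge s_i+s_j+(x-2)\underline r.\]
The second bound exceeds the first by at least $s_j-\eta_{km}-\delta_{km}\ge0$.

For the converse, apply~\eqref{eq:in} to $\{i\}$ and $\{j\}$, where $i,j\in D_m\cap P_k$. These users request no other file, so
\[\min\{s_i,s_j\}+\eta_{km}\le c_m(\{i,j\})\le s_i+s_j.\]
Thus $\max\{s_i,s_j\}\ge\eta_{km}$. The requirement $s_h\ge0$ always holds.
\end{IEEEproof}

\begin{lemma}\label{lm:out}
Condition 2) is equivalent to~\eqref{eq:out}. Under (A1), this remains true with $\hat G_k$ in place of $G_k$.
\end{lemma}
\begin{IEEEproof}
Assume Condition 2). Since $\hat G_k\ge G_k$, this also covers the version with $\hat G_k$. Fix $S$ and a file $m$ requested in $S$. Let $i$ be an optimal relay of $S$ for $m$, and put $U=(S\cap D_m)\setminus\{i\}$. If $U=\emptyset$, then $\sum_k c_m(S\cap P_k)\le s_i=c_m(S)$. Otherwise choose $b\in U$ with the least rate $\rho=R_{ib}$. Each $U\cap P_k$ is admissible in~\eqref{eq:G}. By~\eqref{eq:helper},
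\[\sum_k c_m(S\cap P_k)\le\sum_k c_m\big((U\cup\{i\})\cap P_k\big)
\le\sum_k G_k(i,b)+\sum_{j\in U}r_{ij}(\rho)\le f_i(U)=c_m(S).\]
Multiplying by $X_m$ and summing over $m$ gives~\eqref{eq:out}.

Now suppose that the condition fails for $(i,b)$, with $m$ and $\rho$ as in~\eqref{eq:G}. Let $U$ be the union of maximising sets, one for each cluster, and put $S=U\cup\{i\}$. Then
\[\sum_k c_m(S\cap P_k)>s_i+t_i(\rho)+\sum_{j\in U}r_{ij}(\rho)\ge f_i(U)\ge c_m(S).\]
For $G_k$, the middle step is an equality because $b\in U$. For $\hat G_k$, it follows from (A1), because $R_{ij}\ge\rho$ for all $j\in U$.

It remains to show that the other files cannot offset this strict inequality. The only member of $S$ that can request a file $m'\ne m$ is $i$. If $i\in P_l$, then~\eqref{eq:helper} gives
\[\sum_k c_{m'}(S\cap P_k)=c_{m'}(S\cap P_l)\ge c_{m'}(S).\]
Summing over all files with weights $X_m$, we see that $S$ violates~\eqref{eq:out}.
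\end{IEEEproof}

Evaluating~\eqref{eq:G} requires finding a group that is \emph{expensive} to serve, that is, one in which every possible relay has a weak receiver. We express this with a directed graph. A vertex set is \emph{sink-free} if each of its vertices has an out-neighbour in the set.

\begin{lemma}\label{lm:graph}
Let numbers $g_{hj}=g_{jh}$ and thresholds $\theta_h\in\mathbb{R}\cup\{-\infty\}$ be given on a finite set $V$. For $h\ne j$, draw an arc $h\to j$ if and only if $g_{hj}\le\theta_h$. Given $w\in V$ and an integer $x$, one can decide in polynomial time whether some sink-free set of size exactly $x$ contains $w$.
\end{lemma}
\begin{IEEEproof}
By symmetry of $g$,
\begin{equation}\label{eq:back}
h\to j\ \text{ and }\ \theta_j\ge\theta_h\quad\Longrightarrow\quad j\to h.
\end{equation}
Call two vertices joined in both directions a \emph{two-way pair}.

\emph{Step 1: Growing a sink-free set.} Let $L\subseteq K$ be sink-free. We claim that $K$ can be built from $L$ by repeatedly adding either a single vertex with an arc into the current set, or a two-way pair. Indeed, if no remaining vertex of $K$ has an arc into the current set, then the remaining vertices form a sink-free set. By~\eqref{eq:back}, the one with the least threshold belongs to a two-way pair inside that set. Such a sequence of additions yields two facts.
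\begin{itemize}
\item[(i)] If $|K|\ge|L|+2$, some sink-free set between $L$ and $K$ has size $|L|+2$. If the sequence contains a pair, add that pair to $L$. Otherwise add its first two vertices.
\item[(ii)] If $|K|-|L|$ is odd, some sink-free set between $L$ and $K$ has size $|L|+1$ or $|L|+3$. The sequence must contain a single vertex, and the first such vertex has an arc into $L$ or into an earlier pair. Add the vertex to $L$, together with that pair in the second case.
\end{itemize}

\emph{Step 2: Seeds.} A \emph{seed} is a sink-free set consisting of a directed path from $w$ along which $\theta$ strictly decreases, and at most four other vertices. The path may consist of $w$ alone.

Let $T\ni w$ be sink-free. Starting from $w$, follow arcs inside $T$ until the current vertex $e$ has an out-neighbour $y\in T$ with $\theta_y\ge\theta_e$. The threshold strictly decreases at every move, so this process stops. By~\eqref{eq:back}, the path together with $y$ is sink-free. By (ii), adding at most three more vertices of $T$ gives a seed contained in $T$ whose size has the parity of $|T|$.

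Let $K^*$ be the union of all sink-free sets. It is sink-free, and is found by repeatedly deleting vertices that have no out-neighbour. The required set exists if and only if $x\le|K^*|$ and some seed $L$ has $|L|\le x$ and $|L|\equiv x\pmod2$. We have just proved necessity. Sufficiency follows by applying (i) repeatedly with $K=K^*$.

\emph{Step 3: Finding the sizes of all seeds.} Enumerate the set $Z$ of at most four vertices off the path, and the last vertex $e$ of the path. The union of $Z$ and the path is sink-free exactly when each vertex of $Z\cup\{e\}$ has an out-neighbour in this union. Extend paths from $w$ in $V\setminus Z$ along arcs that decrease $\theta$; no vertex can repeat. It suffices to record the current vertex, the length, and which vertices of $Z\cup\{e\}$ already have an out-neighbour in $Z$ or on the path. There are at most $32|V|^2$ such states, so dynamic programming finds all possible sizes in polynomial time.
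\end{IEEEproof}

\begin{lemma}\label{lm:compute}
If $P_k$ is internally symmetric, then $G_k(i,b)$ can be computed in polynomial time. Under (A1)--(A3), so can $\hat G_k(i,b)$, for every cluster.
\end{lemma}
\begin{IEEEproof}
Suppose first that $P_k$ is internally symmetric. For non-empty $U$, the first term in~\eqref{eq:G} depends only on $|U|$ and $\min_{j\in U}s_j$. Enumerate $|U|$ and a member $h$ attaining this minimum. Among the users $j\in V_k$ with $s_j\ge s_h$, take $h$, take $b$ if it is required, and fill the remaining places with the users of least $r_{ij}(\rho)$. Discard the choices for which this is impossible. The best of these sets, together with $U=\emptyset$ if it is admissible, gives $G_k(i,b)$.

Now assume (A1)--(A3). By (A2), the sum in~\eqref{eq:G} depends only on $|U|$. It therefore suffices to maximise $c_m(S)$, where $S=(U\cup\{i\})\cap P_k$, for each value of $|U|$. Let $T=S\cap D_m$; its size $x$ is determined by $|U|$. The sets with $x\le1$ can be listed, so let $x\ge2$.

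For distinct $h,j\in P_k$, put $F_{hj}(u)=s_h+t_h(R_{hj})+u\,r_{hj}(R_{hj})$. By (A1) and (A2), every non-empty $U'\subseteq P_k\setminus\{h\}$ satisfies
\begin{equation}\label{eq:max}
f_h(U')=\max_{j\in U'}F_{hj}(|U'|).
\end{equation}
Hence $c_m(S)$ is one of the $O(N^2)$ numbers $F_{hj}(x-1)$ and $F_{hj}(x)$. For each such number $\lambda$, we test whether $c_m(S)\ge\lambda$ is possible. Define
\[(V,W)=\begin{cases}
(V_k,\ V_k),& i\notin P_k,\\
(V_k\cup\{i\},\ \{i\}),& i\in P_k\cap D_m,\\
(V_k,\ \{j\in V_k:F_{ij}(x)\ge\lambda\}),& i\in P_k\setminus D_m.
\end{cases}\]
On $V$, draw an arc $h\to j$ when $F_{hj}(x-1)\ge\lambda$. By~\eqref{eq:max}, every relay in $T$ costs at least $\lambda$ exactly when $T$ is sink-free. In the second case $T$ must contain $i$. In the third, the additional relay $i$ must also cost at least $\lambda$. In all three cases, the test succeeds exactly when some sink-free subset of $V$ of size $x$ meets $W$.

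By (A1)--(A3), $h\to j$ and $g_{hj'}\le g_{hj}$ imply $h\to j'$. The graph thus has the form required by Lemma~\ref{lm:graph}, with $\theta_h$ equal to the largest gain from $h$ to an out-neighbour, or $-\infty$ if there is none. We apply that lemma to each $w\in W$.
\end{IEEEproof}

Parts (a) and (b) of Theorem~\ref{th:main} now follow from Theorem~\ref{th:AR} and Lemmas~\ref{lm:in} and~\ref{lm:out}. They give (c), since there every $\delta_{km}$ is zero. Condition 1) can be checked directly, so (d) follows from Lemmas~\ref{lm:out} and~\ref{lm:compute}.

\subsection{Special Case}
In this subsection, as in~\cite{ASK}, every cluster is internally symmetric and its users have equal BS links. We index parameters by clusters. Let $s_k$ be the download energy in $P_k$, and let $\tau_k$ and $\sigma_k$ be the transmission and reception energies of its internal links. A relay that does not request a file has one more receiver than a relay that does, and its download is no cheaper. So a subset of $P_k$ with $x$ users from $D_m$ has $c_m=\gamma_k(x)$, where
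\[\gamma_k(0)=0,\qquad\gamma_k(1)=s_k,\qquad\gamma_k(x)=s_k+\tau_k+(x-1)\sigma_k\quad(x\ge2).\]
If the links between clusters are also symmetric, Theorem~\ref{th:main} takes a closed form.

\begin{corollary}\label{co:closed}
Suppose that the rates and energies $R_{kl}$, $t_k(\rho)$ and $r_{kl}(\rho)$ depend only on the clusters, that $R_{kl}\le R_{kk}$, and that (A1) holds. Put
\[\beta_{km}(\rho)=\begin{cases}s_k,&n_{km}=0,\\0,&n_{km}=1,\\
\min\{0,\ r_{kk}(\rho)-\tau_k-\sigma_k\},&n_{km}\ge2.\end{cases}\]
Then $\bP$ is $\Dc$-stable if and only if $s_k\ge\tau_k+\sigma_k$ whenever $n_{km}\ge2$, and
\begin{equation}\label{eq:closed}
\sum_{l\ne k:\ R_{kl}\ge\rho}\ \max_{0\le x\le n_{lm}}\{\gamma_l(x)-x\,r_{kl}(\rho)\}\le t_k(\rho)+\beta_{km}(\rho)
\end{equation}
for all $k$, $m$ and $\rho\in\{R_{kl}:l\ne k,\ n_{lm}\ge1\}$. Each maximum is attained at one of $x=0,1,2,n_{lm}$.
\end{corollary}
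\begin{IEEEproof}
The first requirement is Condition 1). By Lemma~\ref{lm:out}, we may use $\hat G$ in Condition 2). Let $i\in P_k$. The terms $\hat G_l$ with $l\ne k$ add up to the left side of~\eqref{eq:closed}. If $n_{km}=0$, then $\hat G_k=0$. Otherwise $\hat G_k$ is largest when $i\in D_m$, and then
\[\hat G_k=\max_{1\le x\le n_{km}}\{\gamma_k(x)-(x-1)r_{kk}(\rho)\}.\]
Since $r_{kk}(\rho)\ge\sigma_k$, this maximum is attained at some $x\le2$. In every case the largest value of $\hat G_k$ is $s_k-\beta_{km}(\rho)$, which gives~\eqref{eq:closed}.

The only rate in Condition 2) that may be missing from the list is $R_{kk}$. If it is missing, no user of $D_m$ outside $P_k$ can be reached at this rate, and the condition holds because $\hat G_k\le s_k+\tau_k$. The last statement holds because $\gamma_l$ is affine for $x\ge2$.
\end{IEEEproof}

We next allow the budgets to bind. A user $i\in D_m$ can act alone only if $E_i\ge X_ms_i$, and nothing more is needed. A coalition that cannot deliver its files within its budgets is assigned infinite energy.

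\begin{proposition}\label{pr:budget}
Suppose that every cluster is internally symmetric and has equal BS links, and that Conditions 1) and 2) hold. Then $\bP$ is $\Dc$-stable for all non-negative budgets such that $E_i\ge X_ms_i$ whenever $i\in D_m$.
\end{proposition}
\begin{IEEEproof}
Let $S\subseteq P_k$ contain $x$ users from $D_m$. If $x=1$, that user downloads the file. If $x\ge2$, each of the $x$ users relays a fraction $1/x$ of it. Each then spends $X_m(s_k+\tau_k)/x\le X_ms_k$ on relaying, since Condition 1) gives $\tau_k\le s_k$. These users relay no other file, and the total energy for the file is $X_m\gamma_k(x)$. Thus the budgets do not change $C$ on subsets of a cluster. On other coalitions they can only increase it. Hence~\eqref{eq:def} continues to hold.
\end{IEEEproof}

\section{Finding a $\Dc$-Stable Partition}\label{sec:find}
The convergence guarantee for merge and split used in~\cite{ASK} requires strict stability. This means that \eqref{eq:in} is strict for non-empty $A,B$, and \eqref{eq:out} is strict for every $S$ that meets several clusters. If users $i$ and $j$ request different files and $s_i=s_j$, then $C(\{i,j\})=C(\{i\})+C(\{j\})$. No partition is then strictly stable, whether or not it separates $i$ from $j$. The next theorem needs neither strictness nor prior knowledge of the clusters.

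\begin{theorem}\label{th:find}
In a reciprocal network with non-binding budgets, one can compute in polynomial time a partition $\bP^*$ that satisfies~\eqref{eq:out} and refines every partition satisfying~\eqref{eq:out}. If a $\Dc$-stable partition exists, then $\bP^*$ is the finest one, and it minimises the total energy.
\end{theorem}
\begin{IEEEproof}
We maintain a partition $\bQ=\{Q_l\}$ that refines every partition satisfying~\eqref{eq:out}. Initially $\bQ$ consists of singletons. Call $S$ \emph{violating} if $C(S)<\sum_l C(S\cap Q_l)$.

Every subset of the users forms a reciprocal network. By Lemmas~\ref{lm:out} and~\ref{lm:compute}, we can therefore test in polynomial time whether a given set contains a violating coalition. If $\N$ contains none, we output $\bP^*=\bQ$. Otherwise we go through the users once, deleting a user whenever the remaining set still contains a violating coalition. The final set $W$ is violating, and none of its proper subsets is.

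Let $\bP$ satisfy~\eqref{eq:out}. If $W$ met two clusters of $\bP$, every $W\cap P_k$ would be a proper subset of $W$. Since $\bQ$ refines $\bP$, we would obtain
\[C(W)\ge\sum_k C(W\cap P_k)\ge\sum_k\sum_l C(W\cap P_k\cap Q_l)=\sum_l C(W\cap Q_l),\]
a contradiction. So $W$ lies in one cluster of $\bP$. We now merge all blocks of $\bQ$ that meet $W$, and the result still refines $\bP$. A violating set meets at least two blocks, so the algorithm stops after at most $N-1$ merges.

Finally, if $\bP$ is $\Dc$-stable, then $\bP^*$ refines $\bP$ and inherits~\eqref{eq:in} from it. By Theorem~\ref{th:AR}, $\bP^*$ is $\Dc$-stable, and so it minimises the total energy.
\end{IEEEproof}

If $\bP^*$ satisfies Condition 1), it is certified to be stable. If it fails that condition even with the spreads replaced by zero, no stable partition exists. We show next that the remaining case is hard.

\section{coNP-Completeness Results}\label{sec:hard}
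Both reductions are from the NP-complete set cover problem~\cite{Karp}: given $p$ subsets of a non-empty ground set and an integer $q$, decide whether $q$ of the subsets cover the ground set. We may assume that $2\le q\le p$. In both reductions there is one file, of unit size, and all D2D powers equal $1$. Thus
\begin{equation}\label{eq:unit}
f_i(U)=s_i+(|U|+1)\max_{j\in U}1/R_{ij}\qquad(U\ne\emptyset).
\end{equation}

\subsection{Nearly Symmetric Clusters}
\begin{theorem}\label{th:hard}
For reciprocal networks, it is coNP-complete to decide whether a given partition is $\Dc$-stable, and also whether a $\Dc$-stable partition exists. For every fixed $\varepsilon>0$, this holds even if all users request the same file, all BS links are identical, and the rates $R_{ij}=R_{ji}$ take four fixed values within a factor $1+\varepsilon$ of each other.
\end{theorem}
\begin{IEEEproof}
A violation of~\eqref{eq:in} or~\eqref{eq:out} certifies that a partition is unstable. By Theorem~\ref{th:find}, a violation for $\bP^*$ certifies that no stable partition exists. So both problems are in coNP.

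Fix an integer $J\ge4/\varepsilon$, and put $L=4p+2J+4$. Create a \emph{set user} for each subset, $L$ \emph{element users} for each element, and one further user $z$. Let $Y$ be the set of element users, so that $N=|Y|+p+1$. Put $R_{ij}=R_{ji}=1/(J+d_{ij})$, where $d_{ij}$ is as follows:
\begin{center}
\begin{tabular}{lc}
\hline
Pair of users & $d_{ij}$\\\hline
$z$ and an element user & 0\\
$z$ and a set user & 3\\
Two element users & 2\\
Two set users & 4\\
An element user and a set user whose set contains the element & 4\\
An element user and any other set user & 2\\\hline
\end{tabular}
\end{center}
Every user requests the file and has $s_i=s=3(|Y|+1)-q-1$. Since $s\ge3N-4p-1$ and $N>L$, we have
\begin{equation}\label{eq:s}
s\ge2N+4+2J,\qquad s\ge3(N-L)+2J.
\end{equation}

For $|S|\ge2$, let $\rad(S)=\min_{i\in S}\max_{j\in S\setminus\{i\}}d_{ij}$, and give singletons radius $0$. By~\eqref{eq:unit}, a singleton has energy $s$, and $C(S)=s+|S|(J+\rad(S))$ for $|S|\ge2$. In particular, every pair has energy at most $s+2J+8<2s$. By~\eqref{eq:out}, no partition other than $\{\N\}$ can be stable.

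Let $A,B$ be disjoint and non-empty, let $S=A\cup B$, and let $\nu\le2$ be the number of singletons among $A$ and $B$. Then
\[C(S)-C(A)-C(B)=\Gamma+J\nu-s,\qquad
\Gamma=|S|\rad(S)-|A|\rad(A)-|B|\rad(B).\]
So $\{\N\}$ is stable if and only if $\Gamma+J\nu\le s$ for all such $A,B$.

Suppose that a cover by $q$ sets exists. Let $A$ consist of its set users, and let $B=Y\cup\{z\}$. The radii of $A$, $B$ and $S$ are $4$, $0$ and $3$. Hence $\Gamma=3(|Y|+1)-q=s+1$, and $\{\N\}$ is unstable.

Now suppose that every cover has at least $q+1$ sets. We may assume that $z\notin A$, and we show that $\Gamma+J\nu\le s$.

\emph{Case 1}: $z\notin S$, or $B$ contains $z$ and a set user. Then each of $A,B$ is a singleton or has radius at least $2$. Therefore $\Gamma\le4|S|-2(|S|-\nu)\le2N+4$, and~\eqref{eq:s} applies.

In the other cases $z\in B$, all set users of $S$ lie in $A$, and $\rad(S)\le3$.

\emph{Case 2}: $\rad(S)\le2$, or some element has no user in $S$. Then $\Gamma\le2N$ or $\Gamma\le3(N-L)$, respectively, and~\eqref{eq:s} applies.

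\emph{Case 3}: $\rad(S)=3$ and every element has a user in $S$. An element user $i$ has no $d_{ij}$ equal to $3$. So each element user $i\in S$ has $d_{ij}=4$ for some set user $j\in A$. The set users in $A$ thus form a cover, and there are at least $q+1\ge3$ of them. It follows that $\rad(A)=4$, and
\[\Gamma\le3|S|-4|A|=3|B|-|A|\le3(|Y|+1)-(q+1)=s.\]
This suffices if $\nu=0$. Otherwise $B=\{z\}$, so $\Gamma\le0$ and $\Gamma+J\nu\le s$.

Hence $\{\N\}$ is stable, and a stable partition exists, exactly when there is no cover by $q$ sets.
\end{IEEEproof}

\subsection{Non-reciprocal Links}
The next theorem shows that (A3) cannot be dropped from Theorem~\ref{th:main}(d) unless P${}={}$NP.

\begin{theorem}\label{th:nonrec}
Without (A3), deciding whether Condition 2) holds is coNP-complete. This holds even for two clusters and one file, with (A1), (A2) and Condition 1) satisfied.
\end{theorem}
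\begin{IEEEproof}
By Lemma~\ref{lm:out}, the question is whether~\eqref{eq:out} holds, so it is in coNP. For hardness we start from the gadget of~\cite{BHW}. Let the ground set have $u$ elements. For each subset, take a separate directed cycle of length $u+1$ and mark one of its vertices. For each element, take a vertex with arcs to the marked vertices of the subsets containing it.

A non-empty sink-free set consists of one or more whole cycles and of some elements that their subsets cover. So a sink-free set of size $x_0=q(u+1)+u$ exists if and only if $q$ subsets cover the ground set. Every non-empty sink-free set contains both marked and unmarked vertices.

Let $P_1$ be the set of vertices, all of which request the file. Let $P_2=\{y\}$, where $y$ requests nothing. Put $H=x_0+1$ and $K=10NH$. Let $1/R_{hj}$ equal $2H-1$ on arcs leaving a marked vertex, $2H+1$ on the other arcs, $H$ on the remaining ordered pairs in $P_1$, and $2H$ on links to or from $y$. Put
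\[s_h=K+x_0+\tfrac12\ \ (h\text{ marked}),\qquad
s_h=K-x_0+\tfrac12\ \ (h\text{ unmarked}),\qquad s_y=K-2H.\]
Condition 1) holds, since $\eta_{11}+\delta_{11}\le(N+1)(2H+1)\le K-x_0$.

The only coalitions that can violate~\eqref{eq:out} are the sets $T\cup\{y\}$ with $\emptyset\ne T\subseteq P_1$. Let $x=|T|$. There is a violation exactly when every relay in $T$ costs more than $f_y(T)=K+2Hx$. If some $h\in T$ has no out-neighbour in $T$, its cost is at most $s_h+Hx<K+2Hx$, so there is no violation. If $T$ is sink-free, then by~\eqref{eq:unit} its marked and unmarked relays cost
\[K+2Hx+(x_0-x+\tfrac12)\qquad\text{and}\qquad K+2Hx+(x-x_0+\tfrac12),\]
respectively. Both exceed $K+2Hx$ if and only if $x=x_0$. Hence~\eqref{eq:out} fails exactly when a cover by $q$ sets exists.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:examples}
The first example shows how far the earlier conditions~\eqref{eq:old} can be from necessary.

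\begin{example}\label{ex:gap}
Take three clusters with $(s_1,s_2,s_3)=(3,3,K)$, where $K\ge4$, and let all D2D powers equal $1$. The rate is $1$ inside each cluster, $1/2$ between $P_1$ and $P_2$, and $1/K$ between $P_3$ and the other two. Then $s_k\ge\tau_k+\sigma_k=2$. At $\rho=1/2$, the left side of~\eqref{eq:closed} is at most $1$ and the right side is at least $2$. At $\rho=1/K$, the left side is $0$ and the right side is at least $K$. By Corollary~\ref{co:closed}, the partition is $\Dc$-stable for all cluster sizes and all requests. However, the first condition in~\eqref{eq:old} requires $2K\le7$.
\end{example}

The second example concerns receivers in the relay's own cluster. When a multicast reaches several clusters, the proof in~\cite{ASK} charges these receivers at least $r_{\min}$ per bit as well. This bound has to be read as a hypothesis of that theorem. Our conditions do not need it.

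\begin{example}
Take two clusters with $s_1=s_2=7$ and transmit power $4$. Links inside a cluster have rate $2$ and reception power $1$. Links between the clusters have rate $1$ and reception power $3$. The powers do not vary with the rate. Then $t_{\min}=4$, $r_{\min}=3$ and $\eta_{\max}=5/2$, so~\eqref{eq:old} holds. Let two users of $P_1$ and one user of $P_2$ request the same file, of unit size. Together they need $7+4+1+3=15$ units of energy, while the two clusters separately need $19/2+7=33/2$. So the partition is unstable. Inequality~\eqref{eq:closed} detects this: for $k=1$ and $\rho=1$, it requires $4\le5/2$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
For the D2D content distribution game with non-binding budgets, we characterised $\Dc$-stability of a partition into internally symmetric clusters, with arbitrary BS links, links between clusters and requests. For general clusters, the necessary and the sufficient conditions differ only by the spreads $\delta_{km}$, and no polynomial-time test closes this gap unless P${}={}$NP. In reciprocal networks, a stable partition can still be found in polynomial time whenever one exists.

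Two questions remain open. The degree of the polynomial arising from Lemma~\ref{lm:graph} is large, and we have not tried to reduce it. Also, for binding budgets we proved only sufficiency, and only when both the D2D and the BS links are symmetric within each cluster.

\begin{thebibliography}{99}
\bibitem{ASK} Aditya MVS, C. Shrivastava and G. S. Kasbekar, ``Coalitional game framework for content distribution using device-to-device communication,'' arXiv:1912.06975, 2019.
\bibitem{AR} K. R. Apt and T. Radzik, ``Stable partitions in coalitional games,'' arXiv:cs/0605132, 2006.
\bibitem{AW} K. R. Apt and A. Witzel, ``A generic approach to coalition formation,'' arXiv:0709.0435, 2007.
\bibitem{Saad1} W. Saad, Z. Han, M. Debbah and A. Hj{\o}rungnes, ``A distributed merge and split algorithm for fair cooperation in wireless networks,'' arXiv:0802.2159, 2008.
\bibitem{Saad2} W. Saad, Z. Han, T. Ba\c{s}ar, M. Debbah and A. Hj{\o}rungnes, ``Coalition formation games for collaborative spectrum sensing,'' arXiv:1010.4501, 2010.
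\bibitem{Yadav} A. Yadav, A. Agarwal, A. Kumar, T. S. Muratkar and G. S. Kasbekar, ``Coalitional game framework for multicast in wireless networks,'' arXiv:2512.02347, 2025.
\bibitem{CS} V. Conitzer and T. Sandholm, ``Complexity of determining nonemptiness of the core,'' arXiv:cs/0307016, 2003.
\bibitem{BHW} G. Borradaile, B. Heeringa and G. Wilfong, ``The 1-neighbour knapsack problem,'' in \emph{Proc. IWOCA}, 2011.
\bibitem{EPY} D. Eppstein, M. S. Paterson and F. F. Yao, ``On nearest-neighbor graphs,'' \emph{Discrete \& Computational Geometry}, vol. 17, pp. 263--282, 1997.
\bibitem{Shapley} L. S. Shapley, ``Cores of convex games,'' \emph{International Journal of Game Theory}, vol. 1, pp. 11--26, 1971.
\bibitem{Karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972, pp. 85--103.
\end{thebibliography}
\end{document}
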